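# What Completely Uncoupled Dynamics Can Learn: Clones, Small Worlds, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *completely uncoupled* dynamic each player sees nothing but his own actions and payoffs. We ask, for an arbitrary solution concept and an arbitrary finite class of games, whether some such dynamic with finite memory leads to the solution.

Our first main result is that this question is undecidable, even for Nash equilibrium and even for a single game. For every sufficiently small fixed ε ≥ 0, no algorithm can tell from the payoffs of a two-action game whether some finite automaton, used by all the players, leads to its Nash ε-equilibria with frequency 1. The memory that is needed has no computable bound.

Our second main result is an exact answer when the games are generic, or when frequency close to 1 is enough. In the first case a solution concept can be learned if and only if it has solutions that survive the cloning of players who do not mix. In the second case a closed-valued concept can be learned if and only if it has a selection that commutes with restriction to groups of players who are unaffected by the rest.

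## 1 Introduction

A dynamic is *uncoupled* if no player's strategy uses the payoff functions of the others (Hart and Mas-Colell [8], [9]). It is *completely uncoupled* if a player uses only his action set and his own past actions and payoffs. Several dynamics achieve a good deal with this information:

- Regret testing leads to approximate Nash equilibrium most of the time in two-player games (Foster and Young [5]). A variant does so in generic games (Germano and Lugosi [7]).
- Trial-and-error learning leads to pure Nash equilibrium most of the time in interdependent games, and in two-player games, that have one (Young [20]).
- In interdependent games, related rules select efficient pure equilibria (Pradelski and Young [17]) or efficient action profiles (Marden, Young, and Pao [13]).

Babichenko [3] looked for the minimal conditions under which such results hold with finite memory. He separated four cases, according to whether the games are generic or general, and whether the solution must be played with frequency 1 or only close to 1. In each case he determined whether pure equilibria, and whether ε-equilibria, can be learned in all games. His negative results rest on small examples, and they leave two questions.

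1. In which games can equilibrium be learned?
2. Which solution concepts can be learned? Do the known examples exhibit all the obstacles?

The table gives our answers, for finite-memory dynamics, any finite class of games, and any solution concept with nonempty closed values.

| | Generic games | General games |
|---|---|---|
| Frequency $1-\delta$, for every $\delta>0$ | Always possible (Corollary 8) | Possible iff there is a consistent selection (Theorem 7) |
| Frequency 1 | Possible iff there are clone-proof solutions (Theorem 4) | **Undecidable**, already for Nash ε-equilibrium (Theorem 1) |

In the first three cases, then, the obstacles found in [3] are the only ones. A player may fail to notice a copy of himself, and he may fail to notice players who depend on him. In the fourth case there is also a topological obstacle: for the games we construct, equilibrium can be learned exactly when a certain loop is contractible.

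Earlier noncomputability results on learning in games concern the trajectories of a given dynamic, such as the replicator dynamic (Andrade, Frongillo, and Piliouras [1], Hirota [12]). Ours concerns the existence of any successful dynamic. Undecidability of distributed synthesis (Pnueli and Rosner [16]) uses requirements that link different periods. Here the game never changes, and the only requirement is equilibrium in the current period.

We use several existing ideas. The reduction from contractibility follows work on asynchronous distributed tasks by Gafni and Koutsoupias [6] and Herlihy and Rajsbaum [11]. The subdivision of an interval by unreliable messages is standard in that field [10]. The new step is to make Nash equilibrium itself force such a task on synchronous, randomizing players who may revise their actions forever.

The cloning argument and signaling along the influence graph come from [3]. Cloning is also related to Angluin's coverings of anonymous networks [2]. Our use of Ramsey's theorem follows Naor and Stockmeyer [15], and the term "small world" is taken from Mertens [14].

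Section 2 gives the model. Section 3 states the undecidability result, and Sections 4 and 5 state the two characterizations. The proofs are in Section 6, followed by a discussion in Section 7.

## 2 The Model

### 2.1 The Game

A game $u$ has players $N=\{1,\dots,n\}$, $n\ge1$, action sets $A^i$, and payoff functions $u^i:A\to\mathbb R$, where $A=\prod_iA^i$. Each $A^i$ is a finite subset, with at least two elements, of a fixed ordered countable set. The game is *generic* if every $u^i$ is one-to-one.

A mixed profile is a *Nash ε-equilibrium* if no player gains more than ε by deviating. The case ε = 0 is Nash equilibrium.

A nonempty set $J\subseteq N$ is a *small world* if the payoffs of its members depend only on the actions of its members. We write $u|_J$ for the game they play among themselves, with the players renumbered in increasing order. Unions and nonempty intersections of small worlds are small worlds.

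A *class* $\mathcal G$ is a set of games closed under renumbering the players. A *solution concept* $S$ assigns to each $u\in\mathcal G$ a set $S(u)$ of mixed profiles, and commutes with renumbering.

### 2.2 Strategy Mappings

The game is played in periods $t=1,2,\dots$. After each period a player observes his own action and payoff. A *strategy* maps his past observations to a mixed action. Given the past, the players randomize independently. We write $x(t)$ for the profile of mixed actions in period $t$. A finite history of action profiles is *realizable* if it has positive probability.

A strategy has *finite memory* if it is a finite automaton. This means that there are finitely many states, one of them initial, that each state has a mixed action, and that the next state is a function of the current state and observation. The probabilities may be arbitrary real numbers.

As in [3], a *completely uncoupled strategy mapping*, or *mapping* for short, assigns a strategy to each action set. It may be designed for a given class of games, but a player is told neither the game nor his index. When all action sets are $\{0,1\}$, a finite-memory mapping is a single automaton used by everyone.

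### 2.3 Types of Convergence

A mapping *leads to $S$ with frequency $1-\delta$* in $u$ if, almost surely,
$$\liminf_{T\to\infty}\frac1T\,\bigl|\{t\le T:x(t)\in S(u)\}\bigr|\ge1-\delta .$$
Frequency 1 is the case $\delta=0$. The mapping does so *on* $\mathcal G$ if it does so in every $u\in\mathcal G$.

## 3 Undecidability Result for Nash Equilibria in General Games

In this section all action sets are $\{0,1\}$, and all payoffs are rational numbers in $[0,1]$.

**Theorem 1** *There are an integer $n_0$ and a number $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in[0,\varepsilon_0]$, the following problems are undecidable.*

*(a) Given a finite set of $n_0$-player games, is there a finite automaton that leads to Nash ε-equilibrium with frequency 1 in all of them?*

*(b) Given one game, with any number of players, is there a finite automaton that leads to Nash ε-equilibrium with frequency 1 in that game?*

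In (b) the designer of the automaton knows the entire game. The difficulty is that the players do not know their places in it.

**Corollary 2** *Fix a rational $\varepsilon\in[0,\varepsilon_0]$. Among the games for which the answer in (b) is positive, the least number of states of a successful automaton is not bounded by any computable function of the game.*

The idea of the proof is as follows. Some players need to exchange information over a noisy channel. Other players jam that channel when they randomize, and equilibrium forces them to randomize from some time on. A finite automaton can learn nothing with certainty from the jammed channel, so only finitely many rounds of communication are useful.

The possible outcomes of these rounds fit together into a subdivided square. Equilibrium requires the players to map this square into a fixed complex, with the boundary going around a prescribed loop. They can do so exactly when the loop is contractible.

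## 4 Frequency 1 in Generic Games

A *cloning* of $u$ is a pair $(v,\pi)$, where $v$ is a game and $\pi$ maps the players of $v$ onto those of $u$. Player $j$ of $v$ must have action set $A^{\pi(j)}$, and
$$v^j(a\circ\pi)=u^{\pi(j)}(a)\qquad\text{for all }j\text{ and all }a\in A .$$
Here $a\circ\pi$ is the profile in which $j$ plays $a^{\pi(j)}$. We use the same notation for mixed profiles. Player $i$ is *duplicated* if $|\pi^{-1}(i)|>1$. The payoffs of $v$ are unrestricted when copies of a player act differently.

**Definition 3** *A nonempty set $X\subseteq S(u)$ is* clone-proof *if the following holds. Whenever $(v,\pi)$ is a cloning of $u$, $v\in\mathcal G$, and every duplicated player uses a pure action in every profile of $X$, we have $x\circ\pi\in S(v)$ for all $x\in X$.*

**Theorem 4** *Let $\mathcal G$ be a finite class of generic games and $S$ any solution concept. The following are equivalent.*

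*(a) Every game in $\mathcal G$ has a clone-proof set.*

*(b) Some finite-memory mapping leads to $S$ with frequency 1 on $\mathcal G$.*

*(c) Under some mapping, with unrestricted memory, in every $u\in\mathcal G$ almost surely $x(t)\in S(u)$ for all large $t$.*

A completely mixed solution is clone-proof by itself. For ε > 0 every game has a completely mixed ε-equilibrium, which accounts for the positive result [3, Theorem 12].

Even strictly dominant actions can fail the test. Take the one-player game in which $C$ pays 3 and $D$ pays 2. The Prisoner's Dilemma with payoffs 1, 2, 3, 4 is a cloning of it, and $(C,C)$ is not an equilibrium there.

The theorem also identifies the additional information needed for pure equilibria. A label given to a player, such as his index or the number of players, can be written into the names of his actions. A labeling scheme is then a collection of lists $(A^1,\dots,A^n)$.

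**Corollary 5** *Let $\mathcal A$ be a finite collection of lists of action sets, closed under renumbering, each with at most $W$ action profiles. Let $\mathcal G$ consist of the generic games on these lists that have payoffs in $\{1,\dots,W\}$ and have a pure equilibrium. Some finite-memory mapping leads to pure Nash equilibrium with frequency 1 on $\mathcal G$ if and only if no list in $\mathcal A$ is obtained from a shorter list in $\mathcal A$ by repeating entries.*

The three sufficient conditions in [3, Theorems 9 and 10] are instances of this one: distinct action sets, a known index, and a known number of players.

## 5 Frequency Close to 1 in General Games

Let $\mathcal G^*$ be the class of all games $u|_J$, where $u\in\mathcal G$ and $J$ is a small world of $u$. It contains $\mathcal G$.

**Definition 6** *A* consistent selection *of $S$ assigns a mixed profile $\sigma(v)$ to every $v\in\mathcal G^*$, so that $\sigma(u)\in S(u)$ for $u\in\mathcal G$, and*
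$$\sigma(v|_J)=\sigma(v)|_J\qquad\text{for every }v\in\mathcal G^*\text{ and every small world }J\text{ of }v.$$

The selection need not be symmetric: it may use the order of the players.

**Theorem 7** *Let $\mathcal G$ be a finite or countable class, and let every $S(u)$ be closed. The following are equivalent.*

*(a) $S$ has a consistent selection.*

*(b) For every finite subclass and every $\delta>0$, some finite-memory mapping leads to $S$ with frequency $1-\delta$ on that subclass.*

*(c) The same holds with unrestricted memory.*

*(d) Some mapping, with unrestricted memory, leads to $S$ with frequency 1 on all of $\mathcal G$.*

**Corollary 8** *Under the assumptions of Theorem 7, its four conditions hold in each of the following cases.*

*(i) Every $S(u)$ is nonempty, and no game in $\mathcal G$ has a proper small world. This includes classes of generic games.*

*(ii) $S$ is Nash equilibrium.*

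*(iii) $S$ is pure Nash equilibrium, every game in $\mathcal G$ has one, and every pure equilibrium of a small world extends to a pure equilibrium of the whole game.*

Case (iii) covers, with one dynamic, potential games together with those generic games and two-player games that have a pure equilibrium. In contrast, in the two games of [3, Theorem 11] the third player forms the same small world, but the pure equilibria require different actions of him. There is then no consistent selection.

Rounding extends (ii) to real payoffs. Suppose that the payoffs and the numbers of players and actions are bounded. If each player numbers his actions and rounds his payoffs to the nearest multiple of ε, the resulting games form a finite class. An equilibrium of the rounded game is an ε-equilibrium of the true one. This gives a full proof of [3, Theorem 15], which is sketched there.

## 6 Proofs

We start with a standard fact, used in a similar form in [3, Lemmas 17 and 19]. Under a finite-memory mapping, the states of the members of a small world $J$ form a finite Markov chain. Call a realizable history of $J$ *settled* if it leads to a recurrent state of this chain.

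**Lemma 9** *Suppose that a finite-memory mapping leads to $S$ with frequency 1 in $u$. Let $J$ be a small world, possibly $N$. Every realizable history of $J$ has a settled extension, and the play almost surely becomes settled. Realizable extensions of settled histories are settled. After a settled history, the mixed actions of $J$ are the restriction of a profile in $S(u)$.*

**Proof.** A finite Markov chain almost surely enters a recurrent class, never leaves it, and visits each state of that class with positive limiting frequency. If the last assertion failed at a reachable recurrent state, then with positive probability the play would be outside $S(u)$ with positive frequency. ∎

### 6.1 Proof of Theorem 1 and Corollary 2

By the Novikov–Boone theorem, there is a finitely presented group whose word problem is undecidable. Triangulating its presentation complex gives the following standard form of that theorem (see [18]).

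> There is a finite two-dimensional simplicial complex $K$ such that it is undecidable whether a given edge loop $w=(w_0,w_1,\dots,w_r=w_0)$ is contractible in $K$.

Fix $K$, and name its vertices by distinct strings of $d$ bits. Put
$$n_0=23+4d,\qquad\varepsilon_0=2^{-4d-13}.$$
From a loop $w$ with $r\ge1$ we construct a labeling problem, and then a set of games.

#### The labeling problem

Let $\ell=2r+1$. Divide $[0,\ell]^2$ into the cells $Q_{jk}=[j,j+1]\times[k,k+1]$, where $0\le j,k<\ell$. Assign a subcomplex $K_{jk}$ to each cell:

- In the bottom row, $K_{2s,0}$ is the vertex $w_s$, and $K_{2s+1,0}$ is the edge $w_sw_{s+1}$ with its endpoints.
- For every other cell that touches the boundary, $K_{jk}$ is the vertex $w_0$.
- For the remaining cells, $K_{jk}=K$.

For $L\ge0$, an *$L$-labeling* is a map $\lambda$ from the grid $\{0,\dots,3^L\ell\}^2$ to the vertices of $K$ with the following property. For every unit square of the grid contained in $3^LQ_{jk}$, the labels of its four corners lie in one simplex of $K_{jk}$.

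**Lemma 10** *An $L$-labeling exists for some $L$ if and only if $w$ is contractible.*

**Proof.** Given a labeling, cut each unit square along a diagonal, extend $\lambda$ affinely, and rescale. This gives a continuous map $F:[0,\ell]^2\to K$ with $F(Q_{jk})\subseteq K_{jk}$. On three sides of the square, $F$ equals $w_0$. On the bottom side it equals $w_s$ on $[2s,2s+1]$, and it passes from $w_s$ to $w_{s+1}$ inside their edge on $[2s+1,2s+2]$. The boundary loop is therefore homotopic to $w$, so $w$ is contractible.

Conversely, let $w$ be contractible. On the bottom row define $F$ as a function of the first coordinate, constant on the even cells and linear along the prescribed edges on the odd cells. Put $F=w_0$ on the other boundary cells. On the boundary of $[1,\ell-1]^2$ this map traces $w$, so it extends continuously to the inner square. Again $F(Q_{jk})\subseteq K_{jk}$.

Let $\lambda(z)$ be a vertex with the largest barycentric coordinate at $F(3^{-L}z)$. That coordinate is at least $1/3$. By uniform continuity, for large $L$ the four labels of any unit square all have positive coordinates at the image of its center. They therefore belong to the smallest simplex containing that image, which is a simplex of the required $K_{jk}$. ∎

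#### Positions and patterns

Suppose that two partners hold adjacent integers, called their *positions*. A *pattern* specifies who hears the other: only the even partner, only the odd partner, or both. A player at position $p$, whose partner is at $q=p\pm1$, moves to
$$p'=\begin{cases}3p&\text{if he does not hear,}\\ p+2q&\text{if he hears.}\end{cases}\tag{1}$$
We need two properties of this rule.

**(P1)** Parities are preserved. The three patterns turn $\{j,j+1\}$ into the three pairs $\{3j,3j+1\}$, $\{3j+1,3j+2\}$, and $\{3j+2,3j+3\}$, one each.

**(P2)** The new position $p'$ determines $p$, whether the player heard, and, if he did, $q$. Indeed, $p$ is the only integer of the same parity as $p'$ with $|p'-3p|\le2$, and $p'-3p$ is either $0$ or $2(q-p)$.

#### The games

There is one game $u_{jkb}$ for each cell $Q_{jk}$ and each bit $b$. At every action profile, each player has a *score* in $\{0,1\}$ and a *signal* from a finite set. His signal does not depend on his own action. His payoff is
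$$\tfrac12\bigl(\text{score}+c(\text{signal})\bigr),$$
where $c$ is a one-to-one map from signals to rationals in $[0,1)$, the same in all these games. Thus a payoff reveals exactly the score and the signal, and only the score affects incentives.

The players are listed below. The signal of every player other than a coin includes his identity in this list.

1. **Ten coins**, in five pairs. Each pair plays matching pennies: its first member scores 1 if their actions agree, and its second member scores 1 if they differ. A coin's signal says only "first coin" or "second coin", so the five pairs are identical.

   A period is *live* if the actions of the five first members are not all equal. Fix a map from these 30 action vectors onto the 27 triples
   $$(\text{horizontal pattern},\ \text{vertical pattern},\ y),\qquad y\in\{0,1,*\}.$$

2. **Eight jammers**, in four pairs, one pair for each messenger below. Each pair has matching-pennies scores. A jammer's signal says whether the period is live. The action of the first member of a pair is called the *pad* of its messenger.

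3. **Four messengers**: the horizontal partners $H_0,H_1$ and the vertical partners $V_0,V_1$. The *initial position* of $H_e$ is the element of $\{j,j+1\}$ with parity $e$. That of $V_e$ is the element of $\{k,k+1\}$ with parity $e$.

   A messenger scores 0. His signal contains his initial position and a *symbol*. If the period is not live, the symbol is "idle". If it is live but he does not hear under the pattern of his pair, the symbol is "erased". Otherwise it is the sum modulo 2 of his partner's action and his own pad.

4. **Four teams of $d$ observers**, denoted $O_{ef}$ for $e,f\in\{0,1\}$. An observer in $O_{ef}$ scores 0, and his signal contains the signals of $H_e$ and $V_f$. The actions of a team form a $d$-bit string. There is a *violation* unless the four strings name vertices that lie in one simplex of $K_{jk}$.

5. **One judge**, whose signal is constant. He scores 0 if the period is not live. In a live period with $y\in\{0,1\}$ he scores $y$. If $y=*$, he scores 1 exactly when there is a violation and his action is $b$.

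There are $n_0$ players, and the games can be computed from $w$.

Suppose that the members of a matching-pennies pair play 1 with probabilities $(1+\alpha)/2$ and $(1+\beta)/2$. Their best deviations gain $(|\beta|-\alpha\beta)/4$ and $(|\alpha|+\alpha\beta)/4$. In an ε-equilibrium, therefore, $|\alpha|+|\beta|\le8\varepsilon$. In particular:

**(M)** In an $\varepsilon_0$-equilibrium, every coin and every jammer gives each action probability at least $1/4$.

**Lemma 11** *If an $L$-labeling $\lambda$ exists, then under some finite automaton, in every game $u_{jkb}$, an exact Nash equilibrium is almost surely played from some time on.*

**Proof.** In period 1 everyone plays 0. Each player reads his role from his payoff, and messengers and observers also read the initial positions in their signals. From period 2 on, the coins play $(\frac12,\frac12)$ and the judge plays 0. All the other players count live periods, starting with period 2, until the count reaches $L$. This happens almost surely.

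While the count is below $L$, the jammers and observers play 0, and a messenger at position $p$ plays $\lfloor p/2\rfloor\bmod2$. This bit distinguishes the two positions adjacent to his partner's. Since the pads are 0, a messenger who hears learns his partner's position. In each live period the messengers update their positions by (1). Each observer makes the same updates for his two messengers.

Once the count is $L$, the jammers play $(\frac12,\frac12)$ forever and the messengers play 0. Team $O_{ef}$ plays the name of $\lambda(p,q)$, where $p$ and $q$ are the final positions of $H_e$ and $V_f$.

By (P1), the four points $(p,q)$ are the corners of a unit square in $3^LQ_{jk}$, so there is no violation. The judge, the messengers, and the observers are then indifferent between their actions, and every matching-pennies pair is in equilibrium. Only finitely many states are used. ∎

**Lemma 12** *If a finite automaton leads to Nash $\varepsilon_0$-equilibrium with frequency 1 in every game $u_{jkb}$, then an $L$-labeling exists for some $L$.*

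**Proof.** We construct a finite family of settled histories, and read the labeling from the mixed actions that follow them.

*Step 1: The coins can settle before any period is live.* A pair of coins is a small world, and its Markov chain is the same for all five pairs in all the games. Choose a settled history $h$ of one pair. By Lemma 9, (M), and induction, every continuation of $h$ is realizable for that pair. It is realizable that all five pairs follow $h$ simultaneously. None of these periods is live.

*Step 2: The jammers settle.* The 18 coins and jammers form a small world, again the same in all the games. Choose a settled history $g$ of this small world that begins with all five coin pairs following $h$. Let $L$ be the number of live periods in $g$. By Lemma 9 and (M), every continuation of $g$ is realizable for these 18 players.

Now modify $g$. In each live period, replace the actions of the five first coins by any vector whose entries are not all equal. We claim that the modified history, and every continuation of it, is still realizable for the 18 players.

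For the coins this follows from Step 1, because all live periods come after $h$. A jammer's observations depend only on the actions of his pair and on which periods are live. These have not changed, which proves the claim.

*Step 3: One history for each unit square.* A *scenario* is a unit square of the grid $\{0,\dots,3^L\ell\}^2$ together with a bit $b$. It determines a game $u_{jkb}$, namely the one for which $3^LQ_{jk}$ contains the square. By (P1), it also determines the $L$ horizontal and $L$ vertical patterns that lead from the initial positions to that square under (1). Positions are only bookkeeping here; the automaton need not compute them.

Define the *view* of a messenger in a scenario to be his final position. The view of an observer in $O_{ef}$ is the corner of the square with parities $(e,f)$. The judge has the same view in all scenarios.

We give every scenario a realizable history in its game, all of the same length, so that:

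**(I)** If a messenger, an observer, or the judge has the same view in two scenarios, then he has the same observations in their histories.

The coins and jammers follow $g$, modified so that the live periods produce the patterns of the scenario and $y=0$. Each other player always takes the smallest action to which his automaton gives positive probability.

We show by induction on time that a messenger's observations so far are the same in any two scenarios in which his current position is the same. In a period that is not live, his position stays the same. His action is determined by his past observations. His signal is determined by his initial position, which his current position determines by (P2).

In a live period, (P2) shows that his new position determines his old position, and hence his past observations, his action, and his initial position. It also determines whether he heard. If he did, it determines his partner's old position, and hence his partner's action. The pad is fixed by $g$. So his new observation is determined, which completes the induction.

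An observer's signals are made of the signals of his two messengers, and his actions are determined by his past observations. The judge always scores 0. Thus (I) holds.

*Step 4: All scenarios can settle while (I) is preserved.* Take one scenario $\omega$, and extend its history by any action profile $a$ that has positive probability. We extend every other scenario $\omega'$ by one period as follows.

- A messenger, observer, or judge who has the same view in $\omega'$ as in $\omega$ acts as in $a$. This has positive probability by (I). Any other messenger or observer takes his smallest action of positive probability.
- If $a$ is not live, the coins and jammers act as in $a$.
- If $a$ is live, the coins produce the same two patterns as in $a$, with $y$ equal to the judge's new score in $\omega$. The four pads are chosen so that every messenger who hears receives the same symbol as in $\omega$.

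All these choices of the coins and jammers have positive probability by Step 2. In the new period, each messenger's symbol and the judge's score are the same in all scenarios. The actions of the messengers, observers, and judge depend only on their views, and so do the initial positions in their signals. Hence (I) still holds.

Repeating this, we can extend the history of $\omega$ to a settled history of all $n_0$ players. We then do the same for each of the other scenarios in turn. By Lemma 9, the histories that are already settled remain so. At the end all the histories are settled and (I) holds.

*Step 5: The labeling.* In each scenario, the mixed profile of the next period is an $\varepsilon_0$-equilibrium by Lemma 9. For a grid point $z$, consider the team whose indices are the parities of $z$. By (I), its mixed actions are the same in all scenarios whose square has $z$ as a corner. Let $\lambda(z)$ be a most likely string of this team. Its probability is at least $2^{-d}$.

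The judge's mixed action is the same in all scenarios. Choose $b$ so that he plays $b$ with probability at most $1/2$, and consider the scenario formed by this $b$ and any unit square. By (M), the event $y=*$ has probability at least $4^{-5}$. The players randomize independently, so by switching to $b$ the judge gains at least
$$\tfrac12\cdot\tfrac12\cdot4^{-5}\cdot\Pr(\text{violation}).$$
Therefore
$$\Pr(\text{violation})\le2^{12}\varepsilon_0<2^{-4d}.$$
With probability at least $2^{-4d}$, the four teams play the strings that $\lambda$ assigns to the four corners. These strings therefore do not form a violation. Since the square was arbitrary, $\lambda$ is an $L$-labeling. ∎

**Proof of Theorem 1.** Let $\varepsilon\in[0,\varepsilon_0]$. By Lemmas 10–12, some finite automaton leads to ε-equilibrium with frequency 1 in all the games $u_{jkb}$ if and only if $w$ is contractible. This proves (a).

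For (b), let disjoint sets of players play the $2\ell^2$ games side by side, and regard the result as one game. A profile is an ε-equilibrium of this game exactly when each of its components is one. A finite intersection of sets of periods of frequency 1 has frequency 1. So an automaton succeeds in the combined game exactly when it succeeds in every $u_{jkb}$. ∎

**Proof of Corollary 2.** Given a game and an integer $m$, we can decide whether an automaton with at most $m$ states succeeds. There are finitely many choices of an initial state, a transition table on the payoffs that occur, and a support for the mixed action of each state. Each choice determines the reachable recurrent vectors of states.

The automaton succeeds exactly when all these vectors give ε-equilibria. This is a finite system of polynomial equations and inequalities in the mixing probabilities, with rational coefficients, and its solvability is decidable by Tarski's theorem [19]. A computable bound on $m$ would therefore decide problem (b). ∎

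### 6.2 Proof of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Lemma 9 gives (b) ⇒ (c).

*(c) ⇒ (a).* Fix $u\in\mathcal G$ and a cloning $(v,\pi)$ with $v\in\mathcal G$. In the play of $u$, let $B$ be the event that every duplicated player mixes only finitely often, and yet $x(t)\circ\pi\notin S(v)$ infinitely often. We claim that $\Pr(B)=0$.

Otherwise there is a realizable history $h$ after which, with positive conditional probability, $B$ occurs and no duplicated player ever mixes again. The history $h\circ\pi$ is realizable in $v$, because along it player $j$ has the same strategy and the same observations as $\pi(j)$.

Continue the two plays from these histories, giving each player who is not duplicated the same random draws in both. As long as no duplicated player mixes, the play of $v$ is the play of $u$ composed with $\pi$. So with positive probability the play of $v$ is outside $S(v)$ infinitely often. This contradicts (c) and proves the claim.

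There are finitely many clonings of $u$ in $\mathcal G$, including the identity. Choose a play of $u$ outside all the corresponding events $B$. Let $I$ be the set of players who mix only finitely often in it. Choose $t_0$ so that, for $t\ge t_0$, no player in $I$ mixes, and $x(t)\circ\pi\in S(v)$ for every cloning in $\mathcal G$ that duplicates only players in $I$.

Put $X=\{x(t):t\ge t_0\}$. The players who are pure throughout $X$ are exactly those in $I$, so $X$ is clone-proof.

*(a) ⇒ (b).* For each $u$ choose a finite clone-proof set $X(u)$. To obtain one, start with any clone-proof set, and keep one profile for each player who mixes somewhere in it, in which he does mix. If nobody mixes, keep any one profile.

Let $P$ bound the number of players in $\mathcal G$, and let $v$ be the game being played, with $n$ players. In period 1 everyone takes his first action and stores his payoff. In a later *poll*, a player says "no" by taking his first action and "yes" by taking his second. By genericity, everyone learns whether somebody said yes.

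Each player has a *name* in $\{1,\dots,P\}$, initially 1. Suppose that each player holds a private value from a known finite set. A *census* consists of one poll for every possible pair (name, value), in which the holders of that pair say yes. Everyone learns which pairs occur. Each player then takes as his new name the lexicographic rank of his pair among them.

The names in use are always $1,\dots,k$, where $k$ is known to all and never decreases. The players proceed in three steps.

1. Each player chooses between his first two actions with equal probabilities. The players hold a census of the value (action set, chosen action).
2. They go through all action profiles of the $k$ names, each player taking the action assigned to his name. Each records his table of payoffs, and they hold a census of the tables. If $k$ increases, they return to Step 1. Otherwise they all know a $k$-player game $u$ of which $v$ is a cloning, with $\pi$ given by the names. If $u\notin\mathcal G$, they return to Step 1.
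3. They cycle through the profiles of $X(u)$, each player using the mixed action of his name. A player who receives a payoff outside his table returns to Step 1.

By genericity, a payoff lies outside the table exactly when two players with the same name act differently. Hence all players move between the steps together. Since $\mathcal G$ is finite, finite memory suffices.

If $k<n$, a visit to Step 1 increases $k$ with probability at least $1/2$. If $k=n$ at the start of Step 2, then $u$ is a renumbering of $v$, and Step 3 is entered and never ends. So almost surely some execution of Step 3 lasts forever.

If a duplicated name mixes at some profile of $X(u)$, each cycle ends Step 3 with a fixed positive probability. Almost surely, then, all the duplicated names in the final execution are pure throughout $X(u)$. Since $X(u)$ is clone-proof, every profile played in that execution is in $S(v)$. ∎

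**Proof of Corollary 5.** If no list is obtained from a shorter one by repetition, every cloning within $\mathcal G$ is a renumbering. Any pure equilibrium is then clone-proof by itself.

Otherwise, let a list with profile set $B$ be obtained from a shorter list with profile set $A$ through an onto map $\pi$. Let $u$ be a common-payoff game on $A$ with the distinct payoffs $1,\dots,|A|$. Define a common-payoff game $v$ on $B$ by $v(a\circ\pi)=u(a)$, giving the remaining profiles the distinct payoffs $|A|+1,\dots,|B|$.

Both games are in $\mathcal G$. No profile $a\circ\pi$ is an equilibrium of $v$, since a copy of a duplicated player gains by any deviation. Thus no set of pure equilibria of $u$ is clone-proof. In both cases Theorem 4 gives the result. ∎

### 6.3 Proof of Theorem 7 and Corollary 8

Say that $j$ *influences* $i\ne j$ if $u^i$ depends on $a^j$. Let $J(i)$ consist of $i$ and all the players from whom a chain of influence leads to $i$. This is a small world. The next lemma develops the signaling method of [3, Proposition 14 and Theorem 15].

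**Lemma 13** *Fix a finite class and an integer $R$, and suppose that every player has a name in $\{1,\dots,R\}$. There is a deterministic procedure of fixed length, using only a player's name, action set, and observations, with the following property. In each game of the class, if the names are distinct, every player $i$ ends up knowing the names, action sets, and payoff functions of the members of $J(i)$.*

**Proof.** Let $T$ bound the numbers of actions. A *sweep* has one period for each function $g:\{1,\dots,R\}\to\{1,\dots,T\}$. In that period, a player with name $r$ and $m$ actions takes his action number $\min(g(r),m)$.

After one sweep, player $i$ has a payoff table $U^i(g)$. For a name $r$ other than his own, this table depends on $g(r)$ exactly when there is a player named $r$ who influences him. His *record* consists of his name, his action set, and his table. The possible records form a finite set that is known in advance.

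The player named $r$ can send a bit by means of another sweep. For 1 he acts as before, and for 0 he takes his first action throughout. Everyone else acts as before. A player whom he influences sees his original table again exactly when the bit is 1.

Initially each player holds his own record. A *round* has one sweep for each name $r$ and each possible record, in which the player named $r$, if there is one, announces whether he holds that record. A player adds a record to his collection when someone who influences him announces it. After $R$ rounds, player $i$ holds exactly the records of $J(i)$. These determine the game among its members. ∎

When names coincide, or the game is outside the class, we let the procedure run for the same number of periods, with arbitrary fixed defaults.

**Proof of Theorem 7.** The implications (b) ⇒ (c) and (d) ⇒ (c) are immediate.

*(a) ⇒ (b).* The play is divided into blocks, each with three phases.

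1. Each player draws a uniform name in $\{1,\dots,2^k\}$ by randomizing between his first two actions for $k$ periods.
2. The players run the procedure of Lemma 13.
3. Player $i$ orders the members of $J(i)$ by their names and applies $\sigma$ to their game. He plays his own coordinate of the result for $Z$ periods.

Suppose that the names are distinct, and let $\tilde u$ be the whole game with the players ordered by their names. By consistency, the profile played in the third phase is $\sigma(\tilde u)$, which is a solution.

The blocks are independent and identically distributed, and two names coincide with probability at most $n^22^{-k}$. Choose $k$ large, and then $Z$ large. The law of large numbers gives frequency $1-\delta$. The memory is finite, because the blocks have fixed length and only finitely many payoffs need to be distinguished.

*(a) ⇒ (d).* Write $\mathcal G$ as an increasing union of finite classes $\mathcal G_k$. In block $k$, use the class $\mathcal G_k$ and $k$-bit names. Make its third phase $k$ times as long as the first two phases of blocks $1,\dots,k+1$ together.

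In any fixed game, the Borel–Cantelli lemma shows that almost surely all but finitely many blocks produce a solution. At any time in block $k+1$, the first two phases account for at most a fraction $1/k$ of the periods so far. The frequency is therefore 1.

*(c) ⇒ (a).* Fix a finite subclass $\mathcal F$, with at most $P$ players in each game, and fix $\eta>0$. For each $v\in\mathcal F^*$, partition its mixed profiles into finitely many pieces of diameter at most $\eta$. A *$k$-color* is a choice of one piece for every $k$-player game in $\mathcal F^*$.

By Ramsey's theorem there is an $R$ with the following property. If, for each $k\le P$, every $k$-element subset of $\{1,\dots,R\}$ is given a $k$-color, then there is a $P$-element set $H$ whose subsets of any one size all have the same color.

Let $D$ be the number of pairs $(u,I)$, where $u\in\mathcal F$ and $I\subseteq\{1,\dots,R\}$ has as many elements as $u$ has players. Take a mapping that leads to $S$ with frequency $1-\delta$ on $\mathcal F$, with $\delta<1/D$.

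Draw $R$ independent *seeds*, each an infinite sequence of independent uniform numbers in $[0,1]$. A player who uses a seed draws his action in period $t$ from its $t$-th number, by a fixed rule. For a $k$-player game $v\in\mathcal F^*$ and a set $I=\{r_1<\dots<r_k\}$, let $x_t(v,I)$ be the mixed profile in period $t$ when player $i$ uses seed $r_i$.

The observations in a small world $J$ do not depend on the other players. Hence, for every realization of the seeds,
$$x_t(v,I)|_J=x_t\bigl(v|_J,\{r_i:i\in J\}\bigr).\tag{2}$$

Almost surely, for each of the $D$ pairs $(u,I)$, the periods with $x_t(u,I)\notin S(u)$ have upper frequency at most $\delta$. Since $D\delta<1$, we can fix the seeds and one period $t$ so that $x_t(u,I)\in S(u)$ for all these pairs.

Color each $k$-element set $I$ by the pieces that contain the profiles $x_t(v,I)$, and take $H$ as above. For a $k$-player game $v\in\mathcal F^*$, put $\sigma'(v)=x_t(v,H_k)$, where $H_k$ consists of the first $k$ elements of $H$. Then $\sigma'(u)\in S(u)$ for $u\in\mathcal F$. By (2) and the choice of $H$,
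$$\|\sigma'(v)|_J-\sigma'(v|_J)\|\le\eta$$
for every $v\in\mathcal F^*$ and every small world $J$ of $v$.

Now let $\mathcal F$ increase to $\mathcal G$, and let $\eta\to0$. The class $\mathcal G^*$ is countable, so along a subsequence $\sigma'(v)$ converges for every $v$. Since each $S(u)$ is closed, the limit is a consistent selection. ∎

**Proof of Corollary 8.** In (i) any selection is consistent.

For (ii) and (iii), we choose an equilibrium $\sigma(v)$, pure in case (iii), by induction on the number of players of $v\in\mathcal G^*$. The hypothesis of (iii) passes from a game to its small worlds, by extending an equilibrium to the whole game and then restricting it.

If $v$ has no proper small world, choose any equilibrium of the required kind. Otherwise let $J$ be the union of its proper small worlds. By induction, the profiles already chosen for these small worlds agree on their intersections. They define a profile on $J$ in which every member best-replies.

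Extend this profile to an equilibrium of $v$. In case (ii), apply Nash's theorem to the remaining players, if there are any. In case (iii), use the hypothesis. The resulting selection is consistent by construction. ∎

## 7 Discussion

1. For ε > 0, undecidability requires four features together: finite memory, frequency exactly 1, non-generic payoffs, and players who share an action set. If any one of them is removed, Nash ε-equilibrium can be learned on every finite class. For the first two this is Corollary 8, and for the third it is Theorem 4. For the fourth, the players use their action sets as names, run the procedure of Lemma 13 once, and then follow a consistent selection forever.

2. The conditions of Theorems 4 and 7 are decidable when the class is finite, the payoffs are rational, and each $S(u)$ is given by polynomial inequalities with rational coefficients. A consistent selection involves finitely many real variables, and a clone-proof set never needs more than $n$ profiles, so Tarski's theorem applies. By Theorem 1, the remaining case has no criterion of this kind.

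3. Our dynamics show what is possible with the players' information. They are not models of plausible behavior, and they are slow. Some slowness is unavoidable, since uncoupled dynamics need time exponential in $n$, in the worst case, to reach an approximate equilibrium [4].

4. We have not tried to minimize $n_0$, and we do not know the least number of players for which Theorem 1(a) holds. Our proof also depends on players who are forced to mix forever. We leave open whether the corresponding problem for pure Nash equilibrium in general games is decidable.
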